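# A short proof of structural identifiability for nonlinear structured latent factor models with a Gaussian process prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Zhang, Wang and Shi (2025) states that a latent factor in their Gaussian process model is structurally identifiable exactly when the design matrix satisfies an intersection condition. The statement needs a correction. Translating the factor scores leaves the distribution of the data unchanged, so the "if" half is false as printed. We prove that both halves hold, for every design and with exact proportionality in place of a vanishing limiting angle, once the origin of the scores is fixed. The proof uses no earlier identifiability result. Sufficiency comes from one identity and necessity from one shear. We also find the exact criterion for identifiability up to location and scale when the origin is left free.

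## 1 Introduction

A factor model can be interpreted only if its factors are determined by the distribution of the data. A classical way to arrange this is to prescribe zeros in the loading matrix (Anderson and Rubin, 1956). For known link functions, Chen, Li and Zhang (2020) characterized the zero patterns that identify a given factor as the numbers of individuals and manifest variables both diverge. Leeb (2021) gave a non-asymptotic version, whose proof is the simplest that we know. Cui and Xu (2026) allowed orthogonality constraints in addition to zeros.

Zhang, Wang and Shi (2025), hereafter ZWS, let the links be unknown and gave them a Gaussian process (GP) prior. Their Theorem 1 asserts the same criterion for this model. Its proof treats necessity only, and takes its constructions and angle computations from Chen et al. (2020). Leeb's theorem does not supply the other half, because it starts from the product of the score and loading matrices, which the GP model does not determine. An isotropic kernel is blind to translations and reflections of its inputs; see, for example, Deng and Wu (2026, Section 2.3).

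This note makes three contributions. First, we show that the sufficiency statement of ZWS is false as printed, so it cannot be proved without some change. Second, we give a short proof of the whole equivalence after one change, namely fixing the origin of the scores. Necessity is obtained exactly as printed. Third, we determine what is true in the unchanged parameter space.

The ideas of intersecting over loading patterns and of shearing two factors come from Chen et al. (2020) and Leeb (2021). The simplification is to write the zero constraints and the rank assumption as a single spanning condition, and then to follow one vector instead of a family of subspaces. For sufficiency, Leeb finds the column space of each block of the product matrix by a dimension count, applies an intersection formula to these spaces, and repeats this for the second factorization. The identity (5) below replaces these steps, and it also absorbs the unknown signs introduced by the GP prior. His case analysis for the shear (Lemma 3.4) becomes one sentence, and his masking relation and its two conversion lemmas (Lemmas 3.5 and 3.6) are not needed.

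Section 2 sets up the model and states the main theorem. Section 3 treats a free origin, and Section 4 contains concluding remarks. The regularity conditions and all proofs are in the Appendix.

## 2 Model description: basic setup and identifiability

### 2.1 Nonlinear structured latent factor model

Individual $i\in\mathbb Z_+=\{1,2,\dots\}$ has scores $x_i\in\mathbb R^K$, and manifest variable $j\in\{1,\dots,J\}$ has loadings $a_j\in\mathbb R^K$. These vectors are the rows of matrices $X$ and $A$. The model is
$$
Y_{ij}=f_j(a_j^\top x_i)+\varepsilon_{ij}. \tag{1}
$$
The errors are independent $N(0,\sigma^2)$ variables. The links $f_j$ are centered GPs, independent of each other and of the errors, with kernel $\tau\exp\{-w(t-t')^2/2\}$, where $\tau,w>0$.

As in the proof of Theorem 1 of ZWS, $P_{X,A}$ is the law of $(Y_{ij})$ with the links integrated out. Under this law the columns of $Y$ are independent centered Gaussian sequences, and
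$$
\operatorname{Cov}(Y_{ij},Y_{nj})=\sigma^2\delta_{in}+\tau\exp\Big\{-\frac w2\big(a_j^\top x_i-a_j^\top x_n\big)^2\Big\}. \tag{2}
$$

Write $[K]=\{1,\dots,K\}$, let $e_1,\dots,e_K$ be the standard basis, and let $\mathbb R^S$ be the space of vectors in $\mathbb R^K$ that vanish outside $S\subseteq[K]$. The $k$-th factor is the sequence $X_{[k]}=Xe_k$, and $\mathbf 1$ is the sequence of ones.

A design matrix $Q\in\{0,1\}^{J\times K}$ imposes $a_{jk}=0$ whenever $q_{jk}=0$. Let $R_Q(S)$ be the set of $j$ for which row $j$ of $Q$ has support $S$. We call $S$ a *pattern* if $R_Q(S)\neq\emptyset$. The parameter space $\mathcal S_Q$ of ZWS consists of bounded pairs $(X,A)$ that obey the design and two rank conditions. It is specified in Appendix A.1.

### 2.2 Structural identifiability

For sequences $u$ and $v$, put $\sin_+\angle(u,v)=\limsup_{N\to\infty}\sin\angle(u_{[1:N]},v_{[1:N]})$, where $[1:N]$ selects the first $N$ rows.

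**Definition 1** (Chen et al., 2020; ZWS). Factor $k$ is *structurally identifiable* in a nonempty parameter space $\mathcal S$ if $\sin_+\angle(X_{[k]},X'_{[k]})=0$ whenever $(X,A),(X',A')\in\mathcal S$ and $P_{X,A}=P_{X',A'}$.

Theorem 1 of ZWS asserts that factor $k$ is structurally identifiable in $\mathcal S_Q$ if and only if
$$
\{k\}=\bigcap_{S\ni k,\;R_Q(S)\ne\emptyset}S, \tag{3}
$$
where the intersection is taken to be empty if no pattern contains $k$. However, a translation of the scores changes angles and does not change (2).

**Proposition 1.** *Whatever the design, no factor is structurally identifiable in $\mathcal S_Q$.*

An origin must therefore be chosen. Let $m$ be either of the functionals
$$
m(u)=u_1\qquad\text{or}\qquad m(u)=\lim_{N\to\infty}\frac1N\sum_{i=1}^N u_i ,
$$
and let $\mathcal S_Q^0$ consist of the pairs in $\mathcal S_Q$ with $m(X_{[l]})=0$ for every $l$. Both conventions are standard. Deng and Wu (2026) place one latent point at the origin, and Cui and Xu (2026) center their factors.

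**Theorem 1.** *Given $\tau$ and $w$, factor $k$ is structurally identifiable in $\mathcal S_Q^0$ if and only if (3) holds. In that case, any two parameters in $\mathcal S_Q^0$ with the same law satisfy $X'_{[k]}=\alpha X_{[k]}$ for some $\alpha\neq0$.*

Since $\mathcal S_Q^0\subset\mathcal S_Q$, the "only if" half implies the printed one.

The choice $m(u)=u_1$ discards no configuration of scores. Adding a zero row on top of $X$ maps $\mathcal S_Q$ bijectively onto $\mathcal S_Q^0$ and preserves every limiting angle. With this choice, Theorem 1 is the statement of ZWS on all of $\mathcal S_Q$, for data that include one reference individual with score zero.

## 3 Identifiability without a fixed origin

One may instead keep $\mathcal S_Q$ and ask for a factor only up to location and scale. This leads to a stronger condition on the design.

**Theorem 2.** *Given $\tau$ and $w$, the following are equivalent.*

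*(a) Any two parameters in $\mathcal S_Q$ with the same law satisfy $\operatorname{span}\{\mathbf 1,X_{[k]}\}=\operatorname{span}\{\mathbf 1,X'_{[k]}\}$.*

*(b) For every $L\subseteq[K]\setminus\{k\}$ with $|L|\le2$, some pattern contains $k$ and is disjoint from $L$.*

Condition (3) is (b) with $|L|\le1$. Condition (b) is the cover-free property of superimposed codes (Kautz and Singleton, 1964), applied to one column of $Q$. It holds whenever $\{k\}$ is a pattern.

The design with patterns $\{1,2\},\{1,3\},\{2,3\}$, used in the simulations of ZWS, satisfies (3) for every $k$ and (b) for none. So allowing a shift in the conclusion would not be enough to preserve criterion (3).

## 4 Discussion

The proof of Theorem 1 uses only two properties of the model. The law depends on $(X,A)$ only through $XA^\top$, and equal laws make each $X'a_j'$ a scalar multiple of $Xa_j$. Two extensions follow.

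First, suppose that $P_{X,A}$ is read as the law of (1) for known injective links. The means then determine $XA^\top$, so no normalization is needed, and the same proof gives the printed equivalence on all of $\mathcal S_Q$. This is the setting in which the proof compares directly with Leeb's. He proves non-uniqueness at every parameter satisfying a strict bound, whereas Definition 1 calls for only one pair.

Second, the hyperparameters need not be given. A bounded sequence has arbitrarily close terms, so $\tau$ is the supremum of (2) over $i\ne n$. If the two parameters have inverse squared length scales $w$ and $w'$, then (4) below holds with $s_j=\pm\sqrt{w/w'}$, and the rest of the proof is unchanged.

The consistency statements of ZWS, their Theorems 2 and 3, are not treated here.

## Appendix A. Technical details

### A.1 Regularity conditions

Fix $C>0$. The space $\mathcal S_Q$, assumed nonempty as in Definition 1, consists of the pairs $(X,A)$ satisfying the following conditions.

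**C1.** $\|x_i\|\le C$ and $\|a_j\|\le C$ for all $i$ and $j$.

**C2.** $\liminf_{N\to\infty}N^{-1/2}\sigma_{\min}(X_{[1:N]})>0$, where $\sigma_{\min}$ is the smallest singular value.

**C3.** $\operatorname{span}\{a_j:j\in R_Q(S)\}=\mathbb R^S$ for every pattern $S$.

These are Assumption A2 of ZWS together with the zero constraints. In C3, the inclusion $\subseteq$ is the zero constraint, and equality says that the submatrix $A_{[R_Q(S),S]}$ has independent columns.

Assumption A1 of ZWS, read literally, says that every subset of $[K]$ is a pattern, which would make (3) automatic. We do not assume it. All our results, including Proposition 1, cover that case.

Condition C2 makes the map $v\mapsto Xv$ injective. Conversely, a matrix with periodic rows and independent columns satisfies C2, because $N^{-1}X_{[1:N]}^\top X_{[1:N]}$ then has a positive definite limit.

### A.2 Proofs

**Proof of Theorem 1.**

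*Sufficiency.* Assume (3), and let $(X,A),(X',A')\in\mathcal S_Q^0$ have the same law. Fix $j$, put $d_i=a_j^\top(x_i-x_1)$, and define $d_i'$ likewise. By (2), the law determines every $(d_i-d_n)^2$. As $d_1=0$, it determines every $d_i^2$, and hence every product $d_id_n$. Therefore $d'=\pm d$, that is,
$$
X'a_j'=s_jXa_j+\beta_j\mathbf 1\qquad\text{for some } s_j\in\{-1,1\},\ \beta_j\in\mathbb R. \tag{4}
$$
Applying $m$ gives $\beta_j=0$.

Let $S$ be any pattern containing $k$. By C3 we can write $e_k=\sum_{j\in R_Q(S)}b_ja_j'$, and then
$$
X'_{[k]}=\sum_{j\in R_Q(S)}b_jX'a_j'=Xv_S,\qquad\text{where } v_S=\sum_{j\in R_Q(S)}b_js_ja_j\in\mathbb R^S. \tag{5}
$$
Since $X$ is injective, all the $v_S$ are the same vector. Its support lies in every pattern containing $k$, so by (3) it equals $\alpha e_k$. Thus $X'_{[k]}=\alpha X_{[k]}$, and $\alpha\ne0$ because $X'$ is injective.

*Necessity.* Put $c=C/2$, and let the rows of $X$ run periodically through
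$$
0,\ ce_1,\ -ce_1,\ \dots,\ ce_K,\ -ce_K. \tag{6}
$$
Over each period, the columns are orthogonal, have equal norms and sum to zero. Take any admissible loading matrix and halve it to obtain $A$. Then $(X,A)\in\mathcal S_Q^0$ for either choice of $m$. If (3) fails, there are two cases.

*Case 1: some $l\ne k$ lies in every pattern containing $k$.* Put
$$
x_i'=x_i+x_{il}e_k,\qquad a_j'=a_j-a_{jk}e_l .
$$
Then $a_j'^\top x_i'=a_j^\top x_i$, so the law is unchanged. For every pattern $S$, the invertible map $a\mapsto a-a_ke_l$ sends $\mathbb R^S$ into itself, hence onto itself, so C3 is preserved. Norms at most double, and $X'$ is periodic with independent columns on which $m$ vanishes. Hence $(X',A')\in\mathcal S_Q^0$. Over any whole number of periods, $X'_{[k]}=X_{[k]}+X_{[l]}$ makes the angle $\pi/4$ with $X_{[k]}$.

*Case 2: no pattern contains $k$.* Column $k$ of $A$ is zero, so the law does not involve $X_{[k]}$. Reverse the sign of $X_{[k]}$ in every second period. The new pair lies in $\mathcal S_Q^0$, and the old and new columns are orthogonal over any even number of periods.

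In both cases $\sin_+\angle(X_{[k]},X'_{[k]})>0$. ∎

**Proof of Proposition 1.** Take $(X,A)$ as in the necessity proof, and put $x_i'=x_i+ce_k$. The sequences $\mathbf 1,X_{[1]},\dots,X_{[K]}$ are orthogonal over each period. So $X'$ is periodic with independent columns. Also $\|x_i'\|\le C$, and thus $(X',A)\in\mathcal S_Q$. By (2), $P_{X',A}=P_{X,A}$.

Over one period, $X_{[k]}$ and $c\mathbf 1$ have squared norms $2c^2$ and $(2K+1)c^2$. Therefore
$$
\sin_+\angle(X_{[k]},X'_{[k]})\ge\sqrt{\frac{2K+1}{2K+3}}>0 .\qquad ∎
$$

**Proof of Theorem 2.**

*(b) implies (a).* Take two parameters in $\mathcal S_Q$ with the same law, and let $D$ and $D'$ have rows $x_i-x_1$ and $x_i'-x_1'$. The derivation of (4) used no normalization, so $D'a_j'=s_jDa_j$. As in (5), for every pattern $S\ni k$ we get $D'e_k=Dv_S$ with $v_S\in\mathbb R^S$. At least one such pattern exists, by (b) with $L=\emptyset$.

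The injective map $X$ sends $\ker D$ into $\mathbb R\mathbf 1$. Hence $\ker D=\mathbb Rz$ for some $z$, possibly zero, and the $v_S$ differ by multiples of $z$.

If $z\in\mathbb Re_k$, the $v_S$ agree in every coordinate $l\ne k$. By (b), some $S\ni k$ omits $l$, so that coordinate is zero.

Otherwise, choose $l\ne k$ with $z_l\ne0$, and keep only the patterns that contain $k$ and omit $l$. By (b), such patterns exist and their intersection is $\{k\}$. Their vectors $v_S$ all vanish in coordinate $l$, so they coincide, and the common value lies in $\mathbb Re_k$.

In either case $D'e_k$ is a multiple of $De_k$, so $X'_{[k]}\in\operatorname{span}\{\mathbf 1,X_{[k]}\}$. Exchanging the two parameters gives (a).

*(a) implies (b).* Suppose that (b) fails for a set $L$. If $|L|\le1$, then (3) fails. The necessity proof of Theorem 1 then gives two parameters with the same law whose $k$-th columns both start with zero and are not proportional. This contradicts (a).

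Now let $L=\{l,r\}$ with $l\neq r$. For each pattern $S\ni k$, choose $h(S)\in S\cap L$. Take $X$ from (6) and $A$ as before. Obtain $U$ from $X/2$ by replacing column $r$ with $(X_{[l]}+c\mathbf 1)/2$. Obtain $U'$ from $U$ by adding column $l$ to column $k$. Both matrices are periodic, with independent columns and rows of norm at most $C$.

For $j\in R_Q(S)$, put $a_j'=a_j-a_{jk}e_{h(S)}$ if $k\in S$, and $a_j'=a_j$ otherwise. The argument of Case 1, applied to each pattern, shows that $A'$ satisfies C1 and C3. So $(U,A)$ and $(U',A')$ lie in $\mathcal S_Q$.

The difference $U'a_j'-Ua_j$ equals $a_{jk}(U_{[l]}-U_{[h(S)]})$ if $k\in S$, and is zero otherwise. It is always a constant sequence, so $P_{U',A'}=P_{U,A}$ by (2). But $U'_{[k]}=(X_{[k]}+X_{[l]})/2$ does not lie in $\operatorname{span}\{\mathbf 1,U_{[k]}\}$. This contradicts (a). ∎
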